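# Oligopoly Business Competition in Cross-Silo Federated Learning: A Sharp Fibonacci Bound on Revenue

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the duopoly of Huang, Ke, and Liu, two federated learning (FL) clients who compete in prices earn revenue of the order of their relative accuracy gap $\epsilon$. This article determines how far that law extends. We keep unit demand, zero service cost, and one price per client. We allow $N$ clients, any bounded valuation distribution, task-dependent accuracies, and mixed pricing. If all customers rank the clients alike, revenue remains linear in the gap. If we know only that the two best models on each task are within a factor $1-\epsilon$, then for fixed $N$ the largest equilibrium revenue is $\Theta(\epsilon^{1/F_N})$ times the best stand-alone revenue, where $F_N$ is the $N$th Fibonacci number. The lower bound holds in every equilibrium of a market assembled from $2N-3$ rescaled copies of their duopoly. Under a revenue-weighted notion of closeness, we also find the exact exponent when $d$ clients are close to the best. It equals one if and only if $d\ge N/2+1$. Finally, when training changes accuracies by a bounded factor, the largest gap that guarantees lower total profit than under monopoly is doubly exponentially small in $N$.**

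***Index Terms*—Federated learning, business competition, Bertrand paradox, mixed equilibrium, lower bounds.**

## I. Introduction

Cross-silo FL lets organizations train a common model, which each then fine-tunes on its own data. The resulting models tend to be close substitutes. If their owners sell to the same customers, this similarity threatens the revenue that pays for training.

Huang, Ke, and Liu [1] quantify the threat for two clients and uniformly distributed valuations. Let the accuracies be $A_1$ and $(1-\epsilon)A_1$, and let $M$ be the revenue that client 1 would earn alone. By [1, Eq. (16)], the total equilibrium revenue is

$$R=\frac{4(5-\epsilon)}{(3+\epsilon)^2}\,\epsilon M\ \le\ \frac{20}{9}\,\epsilon M. \tag{1}$$

Thus revenue vanishes linearly as FL closes the gap. The same article concludes that competition lowers total profit relative to monopoly, and it leaves oligopoly to future work.

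With more clients and non-i.i.d. data, the ranking of the models may depend on the customer's task. For instance, two hospitals may lead in one kind of diagnosis and another two in a second kind. The natural counterpart of a small gap is then that every task has a runner-up almost as accurate as its leader. If prices could be set task by task, each leader would face a close rival and earn little. In [1], however, each client posts a single price.

**Key Question 1:** How much revenue can $N$ competing clients retain when the accuracy gap on every task is at most $\epsilon$?

One might expect the answer $O(\epsilon M)$, since additional clients bring additional competition. This is false from three clients on, which raises a second question.

**Key Question 2:** How many clients must be close to the best for the linear law to return?

### A. Solutions and Key Contributions

All results assume unit demand, bounded valuations, zero service cost, and one price per client. Equilibria may be mixed.

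- *A Distribution-Free Linear Law:* If all customers agree on the best and second-best clients, the best earns between $1$ and $4.8$ times what it could earn against free rivals, and nobody earns more. This covers the customer model of [1] with any distribution and any $N$.
- *A Fibonacci Upper Bound:* If the gap on every task is at most $\epsilon$, every equilibrium has $R\le(6N)^6\epsilon^{1/F_N}M$. For $N=2,3,4,5,6$, the exponents are $1,\frac12,\frac13,\frac15,\frac18$.
- *A Matching Lower Bound:* We link $2N-3$ rescaled copies of the duopoly in [1]. Each copy obeys (1) in isolation, yet every equilibrium of the linked market has $R\ge0.49\,\epsilon^{1/F_N}M$.
- *The Exact Exponent for Higher Redundancy:* We determine the best exponent when $d$ clients are close to the best in the revenue-weighted sense of Definition 2. The linear law holds for all such markets exactly when $d\ge N/2+1$.
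- *The Limit of the Monopoly Comparison:* When training changes accuracies by a bounded factor, a gap doubly exponentially small in $N$ ensures that competition lowers total profit. In the worst case, a gap this small is necessary.

Section II discusses earlier work, and Section III presents the model. Sections IV and V give the upper and lower bounds. Section VI compares oligopoly with monopoly, and Section VII concludes. The proofs are in the appendices.

## II. Related Work

### A. Cross-Silo FL

The model of [1] has been extended to oligopoly [2] and to market entry [3]. Werner, Karimireddy, and Jordan [4] show that full collaboration drives duopoly revenue to zero, and they design a training scheme that avoids this outcome. Other studies ask when data sharing among competitors is profitable or stable [5], [6]. *Our question is the rate at which revenue collapses, uniformly over markets and equilibria.*

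### B. Business Competition

The duopoly prices behind (1) go back to Choi and Shin [7]. Mixed pricing with captive customers originates in work such as [8], [9]. We use the constant-revenue price distributions of that literature, as well as the classical idea of undercutting the highest price.

Two lines of work are closest to ours. Babaioff, Lucier, and Nisan [10] study networks of sellers with captive and shared customers of a common valuation. They bound each seller's revenue by $c^{\ell}$ times the largest captive market, where $\ell$ is the seller's distance from that market and $c$ depends on the network and its market sizes. Our constants do not depend on market sizes, and this uniformity changes the exponent.

Armstrong and Vickers [11] allow general consideration sets with a common valuation. They solve the three-firm case, which includes markets like the illustration in Section IV-B. They also find equilibria in which only two firms compete in each price range. Our construction for Theorem 3 has a similar staircase form.

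Hajiaghayi and Shin [12] study the structure and complexity of Bertrand networks. Revenue-weighted price distributions, which we also use, appear in their analysis. Bergemann, Brooks, and Morris [13] show that a few captive customers can support disproportionately large revenue when firms have information about a customer's number of quotes. Our clients receive no such information.

*We know of no earlier determination of the worst-case exponent for general $N$.* Our upper bound also permits arbitrary joint distributions of customer values, so it must handle near-ties as well as exact ties.

## III. Model

### A. Cross-Silo FL With Multiple Tasks

There are $N\ge2$ clients. Client $n$ contributes $x_n\in[0,D_n]$ data. After global training and fine-tuning, its accuracy on task $\tau$ is $A_n(\boldsymbol x,\tau)\in[0,1]$. The model of [1] has two clients and one task.

### B. Customer's Decision and Payoff

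A customer has a task $\tau$ and a valuation $\theta\in[0,\theta_{\max}]$. She values client $n$'s service at $v_n=\theta A_n(\boldsymbol x,\tau)$. She either buys nothing, for payoff zero, or buys from one client, for payoff $v_n-p_n$. She chooses a best option, with ties resolved by any measurable rule.

Customers are distributed according to a finite measure $\nu$. Our bounds are invariant under rescaling $\nu$, so we do not normalize its mass.

### C. Clients' Decisions and Profits

Clients choose contributions in Stage I and prices in Stage II. Customers purchase in Stage III. Client $n$'s profit is its expected revenue $R_n$ minus a privacy cost $C_n(x_n)\ge0$, where $C_n(0)=0$. We write $R=\sum_nR_n$ and fix $\boldsymbol x$ until Section VI.

**Definition 1 (Equilibrium in Stage II):** An equilibrium is a profile of independent random prices $P_1,\dots,P_N\ge0$ such that no client can raise its expected revenue by changing its price. A price is *optimal* for client $n$ if it earns $R_n$ against the other clients' strategies.

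We write $S_n(p)=\Pr(P_n\ge p)$.

### D. Accuracy Gap and Redundancy

Client $n$'s *stand-alone revenue* is $M_n=\sup_{p>0}p\,\nu(v_n\ge p)$. Let $M=\max_nM_n$, and assume $M>0$.

The market has *gap at most $\epsilon$* if, on every task, the second-highest accuracy is at least $1-\epsilon$ times the highest. Throughout, $0<\epsilon<1$. Our upper bound needs only the following weaker property.

**Definition 2 (Redundancy):** Fix $2\le d\le N$. Client $n$'s *lead* $\lambda_n$ with a customer is $v_n$ minus the $(d-1)$th largest of the values $v_j$, $j\ne n$. Let

$$m_d=\max_n\ \sup_{p>0}\ p\,\nu(\lambda_n\ge p).$$

The market is *$(d,\epsilon)$-redundant* if $m_d\le\epsilon M$.

The quantity $m_2$ is the most that a client can secure when all its rivals charge zero. If $d$ clients are within a factor $1-\epsilon$ of the best on every task, then $\lambda_n\le\epsilon v_n$, so the market is $(d,\epsilon)$-redundant. The definition also permits exceptional customers, provided that they carry little revenue.

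## IV. Solving Oligopoly Competition

### A. Client Pricing Under a Common Ranking

We first show that the linear order in (1) does not depend on the uniform distribution.

**Theorem 1 (Linear Law):** Suppose that $v_1\ge v_2$, and $v_2\ge v_n$ for all $n\ge3$, for every customer. Then every equilibrium satisfies

$$m_2\le R_1\le\tfrac{24}{5}m_2,\qquad R_n\le R_1\quad\text{for all }n.$$

In particular, with one task and $A_2=(1-\epsilon)A_1$, we have $m_2=\epsilon M$ and $\epsilon M\le R\le4.8N\epsilon M$.

### B. Client Pricing With Task-Dependent Accuracies

Fix $d$. Define

$$G_1=\dots=G_d=1,\qquad (d-1)G_l=G_{l-1}+\dots+G_{l-d}\quad(l>d), \tag{2}$$

and put $g=G_{N+2-d}$. The sequence is nondecreasing, and $G_{d+1}>1$. Hence $g=1$ exactly when $d\ge N/2+1$. For $d=2$, we have $g=F_N$, where $F_1=F_2=1$.

**Theorem 2 (Upper Bound):** In a $(d,\epsilon)$-redundant market, every equilibrium satisfies

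$$R\le(6N)^{6(d-1)}\,\epsilon^{1/g}M.$$

Every pure equilibrium also satisfies $R\le(1800N^3)^N\epsilon M$.

TABLE I: THE EXPONENT $1/g$

| $N$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| $d=2$ | 1 | 1/2 | 1/3 | 1/5 | 1/8 | 1/13 | 1/21 |
| $d=3$ | – | 1 | 1 | 2/3 | 4/7 | 8/17 | 16/43 |
| $d=4$ | – | – | 1 | 1 | 1 | 3/4 | 9/13 |

*Insights:* The following informal picture explains the Fibonacci numbers.

- Client 1 earns $\epsilon$ from captive customers and keeps its price high.
- Client 2 shares a task worth $a$ with client 1, and so it can earn $a$. If it charges a high price with probability only $\epsilon/a$, client 1 gains little by undercutting.
- Client 3 shares a task worth $1$ with client 2. Client 2's occasional high price lets it earn $\epsilon/a$.

Thus $R_1\approx R_2R_3$. Repeating the pattern at lower prices gives $R_k\approx R_{k+1}R_{k+2}$, which is the Fibonacci recurrence in logarithms. Theorem 2 shows that no market achieves a smaller exponent. It also shows that an analysis restricted to pure prices cannot detect this change of exponent.

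## V. Markets That Attain the Bound

### A. General Redundancy

**Theorem 3 (Lower Bound):** For all $2\le d\le N$ and $0<\epsilon<1$, some $(d,\epsilon)$-redundant market has an equilibrium with

$$R\ge\tfrac13\,\epsilon^{1/g}M.$$

*Insights:* Theorems 2 and 3 answer Key Question 2 in the sense of Definition 2. For fixed $N$ and $d$, a bound $R=O(\epsilon M)$ holds over all markets and equilibria if and only if $d\ge N/2+1$.

### B. Linked Duopolies

The construction for Theorem 3 uses a few captive customers, specially chosen valuations, and one particular equilibrium. For $d=2$, all three features can be removed.

A *duopoly segment* is a task whose customers have valuations uniform on an interval $[0,t]$. On this task, one client has accuracy $1$, another has accuracy $1-\epsilon$, and the rest have accuracy $0$. Up to scale, this is the market of [1].

**Theorem 4 (Lower Bound in Every Equilibrium):** For all $N\ge2$ and $0<\epsilon<1$, there is a market of $2N-3$ duopoly segments in which an equilibrium exists and every equilibrium satisfies

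$$R\ge0.49\,\epsilon^{1/F_N}M.$$

If $N\ge6$ and $\epsilon=0.9^{F_N}$, every equilibrium of this market satisfies $R>1.05M$.

*Insights:* This market has gap $\epsilon$, so Theorems 2 and 4 answer Key Question 1. With $15$ clients, total revenue can exceed the best stand-alone revenue although the gap on every task is below $10^{-27}$.

This is a worst-case statement. Willingness to pay differs widely across the segments: their scales $t$ span a factor of up to $(600N)^N\epsilon^{-3}$.

## VI. Monopoly vs. Oligopoly

We now return to Stage I. The monopoly benchmark of [1] gives each client an equal, representative share of the customers. With $N$ clients, client $n$'s benchmark profit is therefore $M_n(\boldsymbol x)/N-C_n(x_n)$.

**Assumption 1:** The gap is at most $\epsilon$ at every $\boldsymbol x$. For a given $\Lambda\ge1$, we have $A_n(\boldsymbol x,\tau)\le\Lambda A_n(\boldsymbol x',\tau)$ for all $n,\tau,\boldsymbol x,\boldsymbol x'$.

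**Corollary 1:** Compare the expected total profit in any subgame-perfect equilibrium of the three-stage game with that in any equilibrium of the benchmark.

(i) Under Assumption 1, competition gives the lower profit if $\epsilon\le\big(\Lambda(6N)^7\big)^{-F_N}$.

(ii) For $N\ge6$ and $\epsilon=0.9^{F_N}$, some instance satisfies Assumption 1 with $\Lambda=1$, has equilibria in both games, and always gives the higher profit under competition.

*Insights:* Fix $\Lambda$, and let $\epsilon_N$ be the supremum of the gaps for which competition always lowers total profit. Corollary 1 gives

$$\ln\ln(1/\epsilon_N)=N\ln\frac{1+\sqrt5}{2}+O(\ln\ln N).$$

Some gap condition is needed even for two clients, although [1, Theorem 4(i)] is stated without one. With uniform valuations, constant accuracies $1$ and $1/4$, and zero costs, (1) gives $68M/75$. The benchmark as described in [1] gives only $5M/8$.

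## VII. Conclusion

The linear revenue law of duopoly survives arbitrary bounded valuations and any number of commonly ranked clients. With task-dependent rankings, its exponent falls to exactly $1/F_N$ in the worst case, and redundancy of at least $N/2+1$ restores it.

We have not optimized the constants. For $d\ge3$, it remains open whether the exponent $1/g$ can be attained in every equilibrium of a market, or when $d$ clients are close to the best on every single task.

## References

[1] C. Huang, S. Ke, and X. Liu, "Duopoly business competition in cross-silo federated learning," *IEEE Trans. Netw. Sci. Eng.*, vol. 11, no. 1, 2024.

[2] C. Huang, J. Dachille, and X. Liu, "When federated learning meets oligopoly competition: Stability and model differentiation," *IEEE Internet Things J.*, 2024.

[3] C. Huang, J. Dachille, and X. Liu, "Technical report: Coopetition in heterogeneous cross-silo federated learning," 2024, *arXiv:2408.11355*.

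[4] M. Werner, S. P. Karimireddy, and M. I. Jordan, "Defection-free collaboration between competitors in a learning system," 2024, *arXiv:2406.15898*.

[5] N. Tsoy and N. Konstantinov, "Strategic data sharing between competitors," in *Proc. Adv. Neural Inf. Process. Syst.*, 2023.

[6] Y. B. Tang, J. Song, B. R. Chaudhury, and R. Mehta, "The stability of data exchange in competitive markets," 2026, *arXiv:2611.01468*.

[7] C. J. Choi and H. S. Shin, "A comment on a model of vertical product differentiation," *J. Ind. Econ.*, vol. 40, 1992.

[8] H. R. Varian, "A model of sales," *Amer. Econ. Rev.*, vol. 70, 1980.

[9] C. Narasimhan, "Competitive promotional strategies," *J. Bus.*, vol. 61, 1988.

[10] M. Babaioff, B. Lucier, and N. Nisan, "Bertrand networks," 2013, *arXiv:1304.6806*.

[11] M. Armstrong and J. Vickers, "Patterns of competitive interaction," *Econometrica*, vol. 90, 2022.

[12] M. Hajiaghayi and S. Shin, "Settling the time and structural complexity of Bertrand networks," 2026, *arXiv:2611.22216*.

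[13] D. Bergemann, B. Brooks, and S. Morris, "Search, information, and prices," *J. Political Econ.*, vol. 129, 2021.

[14] I. L. Glicksberg, "A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points," *Proc. Amer. Math. Soc.*, vol. 3, 1952.

## Appendix A: Two Lemmas on Undercutting

Fix an equilibrium. We use three elementary facts:

- The price $P_n$ is almost surely optimal.
- For every $a>0$, we have $\Pr(S_n(P_n)<a)\le a$.
- A client that strictly lowers its price keeps all its customers, whatever the tie rule.

For $i\ne j$, let $O_{ij}$ be a customer's best payoff from options other than $i$ and $j$, including not buying. It does not depend on $P_i$ or $P_j$.

**Lemma 1:** Let $\rho_{ij}(p)$ be client $i$'s expected revenue, at price $p>0$, from customers with $v_j>v_i-p/2$. Then $S_i(p)\rho_{ij}(p)\le2R_j$.

*Proof:* Let $Q$ be the expected mass of customers with $v_j>v_i-p/2$ and $v_i-p\ge O_{ij}$. Then $\rho_{ij}(p)\le pQ$. At price $p/2$, client $j$ wins all these customers whenever $P_i\ge p$. By independence, $R_j\ge(p/2)S_i(p)Q$. ∎

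When client $i$ sells at price $p$, call a rival $j$ *close* if the buyer has $v_j>v_i-p/(100N^3)$. The next lemma says that some client depends on rare events in its close rivals' pricing.

**Lemma 2:** Let $\mathcal T$ be a set of clients, and let $0<L<\max_{n\in\mathcal T}R_n$. There exist a client $i\in\mathcal T$, an optimal price $p$ with $R_iS_i(p)\ge L$, and price sets $B_j$ with

$$R_j\Pr(P_j\in B_j)\le3L\qquad(j\in\mathcal T)$$

such that the following holds. At least half of client $i$'s revenue at $p$ comes from sales in which every close rival $j\in\mathcal T$ has $P_j\in B_j$.

We call such sales *sheltered*.

*Proof:* Suppose that the conclusion fails.

*Step 1: A narrow price window.* Call $p$ *heavy* for $i\in\mathcal T$ if it is optimal and $R_iS_i(p)\ge L$. Then

$$R_i\Pr(P_i\text{ is not heavy})\le L. \tag{3}$$

Heavy prices therefore exist, and they lie in $(0,\theta_{\max}]$. Let $z$ be their supremum over all clients in $\mathcal T$. By (3), $R_j\Pr(P_j>z)\le L$ for $j\in\mathcal T$.

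Put $\delta=z/(100N^3)$ and $w=2N\delta=z/(50N^2)$. For $1\le h\le2N$, define

$$I_h=[z-h\delta,z],\qquad \phi_j(h)=\Pr(P_j\in I_h),\qquad V_j(h)=R_j\phi_j(h).$$

Call $j\in\mathcal T$ *$h$-settled* if $V_j(h)\ge2L$ and $V_j(h)\ge V_j(2N)/(4N)$.

Call a customer *$ij$-contested* if

$$|v_i-v_j|\le w\quad\text{and}\quad\min(v_i,v_j)-(z-2w)\ge O_{ij}.$$

Let $Q_{ij}$ be the expected mass of these customers. By charging $z-3w$, either client wins all of them whenever the other's price lies in $I_{2N}$. Hence

$$R_i\ge(z/2)\,Q_{ij}\,\phi_j(2N). \tag{4}$$

*Step 2: Heavy prices produce a settled rival.* Fix $h<2N$. Take $B_j=(z,\infty)$ if $V_j(h+1)\ge2L$, and $B_j=I_{h+1}\cup(z,\infty)$ otherwise. These sets satisfy the probability bound in the lemma.

Let $p\in I_h$ be heavy for $i$. By our supposition, more than half of its revenue comes from unsheltered sales. In such a sale, some $j\in\mathcal T\setminus\{i\}$ has $v_j>v_i-\delta$ and $P_j\notin B_j$. Since $v_i-p\ge v_j-P_j$, we get $P_j>p-\delta$. It follows that $P_j\in I_{h+1}$ and $V_j(h+1)\ge2L$. Moreover, $-\delta<v_j-v_i\le P_j-p\le w$ and $v_i-p\ge O_{ij}$, so the buyer is $ij$-contested.

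Now let client $i$ draw its price from any distribution $\pi$ on its heavy prices in $I_h$. For a rival $j$, let $Z$ be the expected mass of $ij$-contested customers who buy from $i$, counted on the event $P_j\in I_{h+1}$. By averaging, some $j\in\mathcal T\setminus\{i\}$ with $V_j(h+1)\ge2L$ satisfies

$$\frac{R_i}{2N}\le zZ\le zQ_{ij}\,\phi_j(h+1). \tag{5}$$

Together, (4) and (5) give $\phi_j(h+1)\ge\phi_j(2N)/(4N)$. Thus $j$ is $(h+1)$-settled.

*Step 3: The rival earns more in the window.* Suppose that $i$ is $h$-settled, with $h<2N$. By (3), $P_i$ is a heavy price in $I_h$ with probability at least $\phi_i(h)/2$. Apply Step 2 with $\pi$ equal to the law of $P_i$ conditional on this event.

Let the resulting client $j$ replace all its prices in $I_{h+1}$ by $z-3w$. It loses at most $(3w/z)V_j(h+1)$ on its existing customers. It gains an expected mass of at least $Z\phi_i(h)/2$ from client $i$. This deviation is not profitable, so (5) gives

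$$\frac{3w}{z}V_j(h+1)\ge\Big(1-\frac{3w}{z}\Big)\frac{V_i(h)}{4N}.$$

Since $i$ is $h$-settled and $N\ge2$,

$$V_j(2N)\ge\frac{50N^2-3}{48N^2}\,V_i(2N)>V_i(2N).$$

*Step 4: Contradiction.* Some heavy price lies in $I_1$. Step 2, with $\pi$ a point mass, gives a $2$-settled client. Step 3 then gives $h$-settled clients for $h=3,\dots,2N$. These $2N-1>N$ clients have strictly increasing values of $V(2N)$, which is impossible. ∎

## Appendix B: Proof of Theorem 1

Write $m=m_2=\sup_{p>0}p\,\nu(v_1-v_2\ge p)$. Any price below $p$ wins client 1 every customer with $v_1-v_2\ge p$. Hence $R_1\ge m$.

Suppose that $n\ne1$ and $R_n>0$, and let $a>0$ be the bottom of the support of $P_n$. At a price $p'<a$, client 1 wins every customer whom $n$ would win at an optimal price $p\ge a$. Thus $R_1\ge(p'/p)R_n$. Letting both prices tend to $a$ gives $R_1\ge R_n$.

It remains to bound $R_1$, which we may assume is positive. If $R_2=0$, choose an optimal $p$ with $S_1(p)>0$. By Lemma 1, all revenue at $p$ comes from customers with $v_1-v_2\ge p/2$, so $R_1\le2m$.

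Now let $R_2>0$. Treat $P_3,\dots,P_N$ as part of the customer's type, and subtract $O_{12}$ from $v_1$ and $v_2$. This gives a duopoly with the same differences $v_1-v_2$ and the same equilibrium revenues.

Let $z$ be the top of the support of $P_1$. We may assume that $z$ is optimal. This is immediate if $z$ is an atom. Otherwise, resolve ties at $p_1=z$ in client 1's favor. Its revenue at $z$ then equals the left limit $R_1$, and the equilibrium is unaffected.

Let $Y(w)$ be the mass that buys from client 1 at prices $(z,w)$. Let $X(w)$ be the mass of the remaining customers with $v_2\ge w$. Client 2 sells nothing at $w$ when $P_1<w$. So an optimal $w$ satisfies $S_1(w)>0$, $0<w\le z$, and

$$R_2\le wS_1(w)X(w).$$

At price $2w/3$, client 2 wins every customer with $v_1\ge w$ and $v_1-v_2<w/3$ whenever $P_1\ge w$. Therefore

$$R_2\ge\tfrac{2w}{3}S_1(w)\big(X(w)+Y(w)-3m/w\big).$$

The two inequalities give $Y(w)\le X(w)/2+3m/w$, which we use for $w>3z/4$. For $w\le3z/4$, we use $Y(w)\le m/(z-w)\le4m/z$. With $\bar X=\mathbb E[X(P_2)\mathbb 1\{P_2>3z/4\}]$, we obtain

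$$R_1=z\,\mathbb E\,Y(P_2)\le4m+z\bar X/2.$$

At price $3z/4$, client 1 keeps its customers and gains an expected mass of at least $\bar X$. Hence $\frac34(R_1+z\bar X)\le R_1$, that is, $z\bar X\le R_1/3$. It follows that $R_1\le4m+R_1/6$. ∎

## Appendix C: Proof of Theorem 2

Relabel the clients so that $R_1\le\dots\le R_N$. Put $y_k=\max(R_k,\epsilon M)\le M$ and $K=10800N^4$.

**Lemma 3:** The following inequalities hold.

(a) $y_{d-1}\le600N^3\epsilon M$.

(b) $y_{k+1}\cdots y_{k+d}\le M(Ky_k)^{d-1}$ for $1\le k\le N-d$.

(c) $R\le4N^2y_{N-d+1}$.

*Proof:* A buyer from client $i$ at price $p$ who has fewer than $d-1$ close rivals satisfies $\lambda_i\ge p/(100N^3)$. Call such buyers *loyal*. By redundancy, they pay at most $100N^3\epsilon M$ in total. Also, a client earns at most $M$ at every realization of prices.

(a) Suppose that $R_{d-1}>600N^3\epsilon M$. Apply Lemma 2 with $\mathcal T=\{d-1,\dots,N\}$ and a small $L>0$. Loyal buyers pay at most $R_i/6$. Every other buyer has a close rival in $\mathcal T$, because only $d-2$ clients lie outside $\mathcal T$. Counting sheltered sales gives

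$$\frac{R_{d-1}}3\le\frac{R_i}{3}\le M\sum_{j\in\mathcal T}\frac{3L}{R_j}.$$

This is false for small $L$.

(b) Take $\mathcal T=\{k+1,\dots,N\}$ and $L=600N^3y_k$. If $R_N\le L$, the product is at most $ML^{d-1}$, and we are done.

Otherwise, apply Lemma 2. Since $R_i\ge L$, we have $y_i=R_i$, and loyal buyers pay at most $R_i/6$. By Lemma 1, buyers with a close rival outside $\mathcal T$ pay at most

$$\frac{2Ny_k}{S_i(p)}\le\frac{2Ny_kR_i}{L}\le\frac{R_i}{6}.$$

Hence sheltered sales with at least $d-1$ close rivals in $\mathcal T$ yield at least $R_i/6$. By independence,

$$\frac{y_i}{6}\le M\sum_J\prod_{j\in J}\Pr(P_j\in B_j), \tag{6}$$

where $J$ ranges over the $(d-1)$-element subsets of $\mathcal T\setminus\{i\}$. Each probability is at most $3L/y_j$, since $\epsilon M\le3L$. There are at most $N^{d-1}$ sets $J$, so one of them satisfies

$$y_i\prod_{j\in J}y_j\le6M(3NL)^{d-1}\le M(Ky_k)^{d-1}.$$

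The left side is at least $y_{k+1}\cdots y_{k+d}$.

(c) Let $i>N-d+1$ with $R_i>0$, and choose an optimal $p$ with $S_i(p)\ge1/2$. Buyers with $\lambda_i\ge p/2$ pay at most $2\epsilon M$. Every other buyer has $d-1$ rivals with $v_j>v_i-p/2$, and one of these has index $j\le N-d+1$. Lemma 1 gives

$$R_i\le2\epsilon M+4(N-d+1)R_{N-d+1}\le4Ny_{N-d+1}.$$

The final bound is trivial for the other clients. Summing proves (c). ∎

Put $u_k=y_k/(K^{d-1}M)$ and $\zeta=u_{N-d+1}$. Part (b) becomes

$$u_k^{d-1}\ge u_{k+1}\cdots u_{k+d}.$$

The last $d$ terms are at least $\zeta$. Downward induction with (2) therefore gives $u_k\ge\zeta^{G_{N+1-k}}$ for all $k$. By (a), $\zeta^g\le u_{d-1}\le\epsilon$. By (c),

$$R\le4N^2K^{d-1}\epsilon^{1/g}M\le(6N)^{6(d-1)}\epsilon^{1/g}M.$$

Finally, suppose that the equilibrium is pure. If $R_{k+1}>3L$ in the proof of (b), every probability in (6) is below one and hence zero, which is a contradiction. Thus $y_{k+1}\le1800N^3y_k$ for $1\le k\le N-d$. Parts (a) and (c) now give $R\le(1800N^3)^N\epsilon M$. ∎

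## Appendix D: Proof of Theorem 3

Theorem 4 covers $N=2$, so let $N\ge3$. In this appendix, all accuracies are $0$ or $1$, and a customer who is indifferent about buying does buy. A customer is *captive* to client $i$ if only $i$ has accuracy $1$ on her task.

If $N\le2d-2$, then $g=1$. Take a unit mass of customers who value every service at $1$, and a mass $\epsilon$ captive to client 1 with valuation $1$. The prices $(1,0,\dots,0)$ form an equilibrium with $R=m_d=\epsilon$ and $M\le2$.

Now let $N\ge2d-1$. Put $e=\epsilon/2$ and $\eta=e^{1/g}$. Define target revenues

$$b_0=\dots=b_{d-1}=e,\qquad b_k=\eta^{G_{N+1-k}}\quad(d-1\le k\le N).$$

They are nondecreasing, and the last $d$ equal $\eta$. For $0\le k\le N-d$, let

$$\sigma_k=b_k^{1-d}\,b_{k+1}\cdots b_{k+d}.$$

By (2), $\sigma_k=1$ for $k\ge d-1$. By monotonicity, $\sigma_k\le1$ for smaller $k$.

*Shared customers.* Task $k$ is served by the clients $E_k=\{k+1,\dots,k+d\}$. Its customers have valuation $t_k$ and mass $q_k=(1-e)\sigma_k/t_k$. Define price blocks

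$$J_{-1}=\{1\},\qquad J_k=[s_k,t_k],\qquad s_k=t_k(b_k/b_{k+1})^{d-1},$$

with $s_{-1}=1$. Choose $t_0,t_1,\dots$ successively so small that

$$\frac{e^2}{t_k}\ge\frac1{s_{k-1}}+\sum_{l<k}q_l. \tag{7}$$

The blocks are then disjoint and decreasing.

*Strategies.* Clients $i<d$ charge $1$. Client $i\ge d$ uses the blocks $J_k$ with $i\in E_k$, according to

$$S_i(p)=\frac{b_k}{b_i}\Big(\frac{t_k}{p}\Big)^{1/(d-1)}\qquad(p\in J_k).$$

As the price falls across $J_k$, this tail rises from $b_k/b_i$ to $b_{k+1}/b_i$. The pieces therefore fit together and end at $1$. The only atom is at $t_{i-d}$.

If client $i\in E_k$ charges $p\in J_k$ and wins all ties, its revenue from task $k$ is

$$p\,q_k\prod_{j\in E_k\setminus\{i\}}S_j(p)=(1-e)b_i. \tag{8}$$

Customers of later tasks do not buy at this price. For any client $i$, the demand from earlier tasks, again with ties won, is

$$c_i(p)=\sum_{l<k:\ i\in E_l}q_l\prod_{j\in E_l\setminus\{i\}}S_j(p).$$

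*Captive customers.* Set $\kappa_i(1)=e$ and $\kappa_i(p)=0$ for $p>1$. On each block $J_k$ with $k\ge0$, set

$$\kappa_i(p)=eb_i/p-c_i(p).$$

At any other $p\in(0,1)$, set $\kappa_i(p)=\kappa_i(p^+)$, where $p^+$ is the lowest block point above $p$.

By (7) and $b_i\ge e$, we have $\kappa_i(p)\ge1/s_{k-1}\ge\kappa_i(s_{k-1})$ on $J_k$. Each product in $c_i$ has $d-1$ factors, and on $J_k$ each factor is constant or proportional to $p^{-1/(d-1)}$. So $pc_i(p)$ is nondecreasing there, and $\kappa_i(p)=(eb_i-pc_i(p))/p$ is nonincreasing there.

Thus $\kappa_i$ is nonnegative, bounded, nonincreasing, and left-continuous. We may therefore give client $i$ captive customers, of whom a mass $\kappa_i(p)$ has valuation at least $p$.

*Equilibrium.* Even if it wins all ties, client $i$ earns:

- exactly $b_i$ on $J_k$ when $i\in E_k$, by (8);
- exactly $eb_i$ on the other blocks with $k\ge0$;
- exactly $e\le b_i$ at price $1$, and nothing above it;
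- at any other positive price $p$, no more than at $p^+$, where its demand is the same.

At prices below $1$, the prescribed strategies tie with probability zero. Hence each client earns $b_i$, and the strategies form an equilibrium.

Only captive customers give a positive lead, and $p\kappa_i(p)\le e$. Also, $1/2\le1-e\le M\le d+1$. Therefore $m_d\le\epsilon M$, and

$$R\ge d\eta\ge\frac{d}{2(d+1)}\,\epsilon^{1/g}M\ge\tfrac13\,\epsilon^{1/g}M.\qquad∎$$

## Appendix E: Proofs of Theorem 4 and Corollary 1

*Proof of Theorem 4:* Put

$$\eta=\epsilon^{1/F_N},\qquad b_k=\eta^{F_{N+1-k}},\qquad\gamma=\frac1{600N}.$$

Then $b_1=\epsilon$, $b_{N-1}=b_N=\eta$, and $b_k=b_{k+1}b_{k+2}$. Let $t_0=1$ and $t_k=\gamma b_kt_{k-1}$. The market consists of the following segments, where $1\le k\le N-2$.

| Segment | Client with accuracy $1$ | Client with accuracy $1-\epsilon$ | Valuations | Mass |
|---|---|---|---|---|
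| $\mathcal E_0$ | $1$ | $2$ | $[0,1]$ | $4$ |
| $\mathcal E_k$ | $k+2$ | $k$ | $[0,t_k]$ | $4b_{k+2}/t_k$ |
| $\mathcal E_k'$ | $k+2$ | $k+1$ | $[0,t_k]$ | $4/t_k$ |

A lone seller with accuracy $1$ could earn $1$, $b_{k+2}$, and $1$ from these segments, respectively. Each client serves at most four segments.

Revenues are continuous in prices, and prices above $1$ are equivalent to price $1$. A game with finitely many players, compact metric strategy sets, and continuous payoffs has a mixed equilibrium [14]. Hence an equilibrium exists.

To bound $M$, fix $p<1$, and let $k$ be the largest index with $t_k>p$. Segments of index $k$ yield at most $1+\eta$ in total. Each earlier segment yields at most $4\gamma$, and later segments yield nothing. Thus

$$M\le1+\eta+16\gamma<1.02+\eta. \tag{9}$$

Fix any equilibrium, and let $r_k=R_k/b_k$. At price $\epsilon/2$, client 1 wins all customers of $\mathcal E_0$ with $\theta>1/2$. So $r_1\ge1$. We claim that, for $1\le k\le N-2$,

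$$r_{k+2}<1\quad\Longrightarrow\quad r_k\le r_{k+1}+6\gamma. \tag{10}$$

If $P_k\ge t_k/2$ almost surely, client $k+2$ can earn $b_{k+2}$ from $\mathcal E_k$ by charging $t_k/2$. Hence $r_{k+2}<1$ implies that client $k$ has an optimal price $p<t_k/2$.

Client $k$ in $\mathcal E_k$ and client $k+1$ in $\mathcal E_k'$ have the same accuracy, the same rival, and the same valuation distribution. So client $k$'s revenue from $\mathcal E_k$ at $p$ is $b_{k+2}$ times what client $k+1$ would earn from $\mathcal E_k'$ at $p$. It is therefore at most $b_{k+2}R_{k+1}$.

Client $k$ serves at most three other segments. Each has index below $k$ and mass at most $4/t_{k-1}$. Thus

$$R_k\le b_{k+2}R_{k+1}+\frac{6t_k}{t_{k-1}}=b_k(r_{k+1}+6\gamma),$$

which proves (10).

By induction from (10),

$$\max(r_k,r_{k+1})\ge1-6\gamma(k-1)\ge0.99\qquad(1\le k\le N-1).$$

Since $b_{k+1}\ge b_k$, this gives

$$R_k+R_{k+1}\ge0.99\,b_k. \tag{11}$$

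Taking $k=N-1$ and using (9), we obtain $R\ge0.99\eta\ge0.49\eta M$.

If $N\ge6$ and $\eta=0.9$, add (11) for $k=N-1,N-3,N-5$. Then

$$R\ge0.99(0.9+0.9^3+0.9^8)>2.03.$$

By (9), $M<1.92$, so $R>1.05M$. ∎

*Proof of Corollary 1:* (i) Let $\bar M=\sup_{\boldsymbol x}M(\boldsymbol x)$. Theorem 2 with $d=2$ applies after every $\boldsymbol x$, and costs are nonnegative. Hence total profit under competition is at most

$$(6N)^6\epsilon^{1/F_N}\bar M\le\frac{\bar M}{6N\Lambda}.$$

In the benchmark, client $n$ can contribute nothing and earn at least $\inf_{\boldsymbol x}M_n(\boldsymbol x)/N$. By Assumption 1, this is at least $\sup_{\boldsymbol x}M_n(\boldsymbol x)/(N\Lambda)$. Total benchmark profit is therefore at least $\bar M/(N\Lambda)$.

(ii) Use the market of Theorem 4 at every $\boldsymbol x$, with linear costs satisfying $\sum_nC_n(D_n)\le0.05M$. Zero contributions, followed by a fixed Stage II equilibrium after every $\boldsymbol x$, form a subgame-perfect equilibrium. Zero contributions are also an equilibrium of the benchmark. Every subgame-perfect equilibrium has total profit above $M$, whereas the benchmark yields at most $\frac1N\sum_nM_n\le M$. ∎
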